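\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A simple design for threshold group testing\\ without gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population of $n$ items contains exactly $d$ defective items, and a noiseless test reports whether a chosen subset contains at least $u$ of them, where $1 \leq u \leq d < n$. Bui, Chee, and Vu showed that there is a non-adaptive design for this problem whose number of tests and decoding time are polynomial in $\min\{u^u, (d-u)^{d-u}\}$, $d$, and $\log n$. Their proof composes three matrices and calls a fast decoder for standard group testing. We give a self-contained proof that consists of one union bound and one averaging argument. It also removes the exponential factor: there exists a design with $O\big(d^2 \sqrt{\min\{u, d-u+1\}} \log(\e n/d) \log^2 n\big)$ tests from which every defective set of size $d$ is recovered in time linear in the number of tests. This implies their theorem with the bounds derived in their proof. Their displayed statement omits a factor $u^2$ from the number of tests. We prove that version too when $u \leq d/2$, and show that it is false when $u = d-1$ and $n = d^2$.
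\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing~\cite{dorfman} locates a few defective items in a large population by testing pools of items. In standard group testing (SGT), one defective item is enough to make a pool positive. In threshold group testing (TGT), due to Damaschke~\cite{damaschke}, a pool with at least $u$ defective items is positive, a pool with at most $\ell < u$ is negative, and nothing is promised in between. If $\ell = u-1$, every outcome is determined, and the model is said to be \emph{without gap}.

This paper concerns non-adaptive designs for TGT without gap. All pools are fixed before any outcome is seen, and the same pools must identify every defective set of the given size. We want few tests, and a decoder that does not have to examine all $n$ items. Bui, Chee, and Vu~\cite{bcv} gave such a design. Our aim is a simpler proof of their main theorem.

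\subsection{Problem definition}

Let $1 \leq u \leq d < n$ be known integers. The items are the elements of $[n] = \{1, \ldots, n\}$, and the unknown defective set $P \subseteq [n]$ has size exactly $d$. A test on a pool $S \subseteq [n]$ is positive when $|S \cap P| \geq u$ and negative otherwise. Following~\cite{bcv}, we call this model $(n,d,u)$-TGT. A non-adaptive design is a list of $t$ pools together with a decoder that computes $P$ from the $t$ outcomes, for every $P$ of size $d$. Decoding time counts operations on words of $O(\log n)$ bits.

\subsection{Contributions}
\label{sub:contributions}

Put $w = d-u+1$ and $v = \max\{d-u, 1\}$. Let $\mu(n,h) = \min\{\log n, (\log_h n)^2\}$, with $\mu(n,1) = \log n$, and set
\[
\mu^* = \min\{u^u, v^v\}, \qquad
\tau = d\, v^2 u^2 \log\frac{n}{d}\; \mu(n,w)\, \mu(n,u).
\]
In this notation, the main theorem of~\cite{bcv} is the following.

\begin{theorem}[{Bui, Chee, and Vu~\cite[Theorem 1]{bcv}}]
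\label{thm:bcv}
For $1 \leq u \leq d < n$, there exists a non-adaptive design for $(n,d,u)$-TGT with $O(\tau \mu^*)$ tests and decoding time
\[
O\Big(\tau\mu^* + d\, v\, u^2 \log\frac{n}{d}\; \mu(n,u)\, \mu^* \log^2\frac{n}{v}\Big).
\]
\end{theorem}

This differs from the displayed statement in~\cite{bcv} in two ways. First, we write $v$ for $d-u$, so that the bounds do not vanish at $u = d$. Second, the number of tests displayed there is $O(\tau\mu^*/u^2)$, although the paragraph before it, the comparison table, and the proof all give $O(\tau\mu^*)$. The omission is a misprint: the Appendix shows that no design meets the smaller bound when $u = d-1$ and $n = d^2$.

We prove a stronger result.

\begin{theorem}
\label{thm:main}
For $1 \leq u \leq d < n$, there exists a non-adaptive design for $(n,d,u)$-TGT with
\begin{equation}
\label{eqn:main}
t = O\left( \sqrt{d u w}\; \log\binom{n}{d} \log^2 n \right)
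\end{equation}
tests and decoding time $O(t)$. In particular, $t = O\big(d^2 \sqrt{\min\{u,w\}} \log(\e n/d) \log^2 n\big)$.
\end{theorem}

Section~\ref{sub:deduction} checks that $t = O(\tau)$ for all parameters, so Theorem~\ref{thm:bcv} holds even without the factor $\mu^*$. When $u \leq d/2$ we have $\mu^* = u^u \geq u^2$, and the misprinted bound follows as well. As in~\cite{bcv}, the pools are shown to exist by a random choice. We do not treat the separate designs given there for $u = 2$. Table~\ref{tbl:cmp} compares the bounds.

The proof in~\cite{bcv} takes the product of a single selector, a $u$-disjunct matrix, and a $w$-disjunct matrix. It needs a lemma on the behavior of an SGT decoder that is given threshold outcomes, and it handles $u = d$ separately. Its fast decoder is imported from a theorem of Cheraghchi and Nakos~\cite{cn}. The proof below uses no result about group testing and treats all thresholds alike. The only outside facts it needs are Stirling's bounds, Bertrand's postulate, and polynomial interpolation.

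\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|l|l|}
\hline
Defectives & Scheme & Number of tests $t$ & Decoding time \\
\hline
$\leq d$ & Chen and Fu~\cite{chenfu} & $O\big(\alpha d \log\frac{n}{d}\big)$ & $O(t u n^u)$ \\
\hline
$\leq d$ & Bui et al.~\cite{bkce} & $O\big(\alpha d^3 \log n \log\frac{n}{d}\big)$ & $t \cdot \mathrm{poly}(d, \log n)$ \\
\hline
$d$ & Bui, Chee, and Vu~\cite{bcv} & $O(\tau\mu^*)$ & See Theorem~\ref{thm:bcv} \\
\hline
$d$ & \textbf{Theorem~\ref{thm:main}} & $O\big(d^2 \sqrt{\min\{u,w\}} \log\frac{\e n}{d} \log^2 n\big)$ & $O(t)$ \\
\hline
\end{tabular}
\medskip
\caption{Non-adaptive designs with exact recovery for TGT without gap. Here $\alpha = (d/u)^u (d/(d-u))^{d-u}$. The first two rows are as reported in~\cite{bcv}.}
\label{tbl:cmp}
\end{table}

\subsection{Related work}

Cheraghchi~\cite{cheraghchi} showed that $O(d^2 \log d \log(n/d))$ tests suffice for fixed $u$. De Marco et al.~\cite{demarco} obtained bounds subquadratic in $d$ for suitable thresholds when $|P| = d$. These bounds are smaller than ours, but they come without a fast decoder. The efficiently decodable designs stated in~\cite{bkce2} use about $d^4$ tests, up to logarithmic factors. Fewer tests suffice if a small probability of error is allowed~\cite{chan,reisizadeh,hofstad,coja}. We know of no earlier proof of Theorem~\ref{thm:bcv} other than the original one.

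Most of our ingredients are known. Padding a pool with $u-1$ defective items is Damaschke's idea~\cite{damaschke}, and it also underlies~\cite{cheraghchi,bcv}. Chan et al.~\cite{chan} test unions of a random reference group and a sparse indicator group, and they estimate by Stirling's formula the chance that the reference group is suitable. Lemma~\ref{lem:selector} is a worst-case version of that step and a variant of the single selectors of~\cite{bcv}. Isolating one defective item and reading its signature is the method of GROTESQUE~\cite{grotesque} and SAFFRON~\cite{saffron}, and Reisizadeh et al.~\cite{reisizadeh} applied such sparse-graph methods to TGT. Our signatures are those of Kautz and Singleton~\cite{ks}. Reading off a majority element one coordinate at a time is familiar from data streams~\cite{cm}.

The closest construction is that of Bui, Kuribayashi, Cheraghchi, and Echizen~\cite{bkce}. They intersect a pool with each row of a matrix and with its complement, and they reject outputs that are inconsistent with the outcomes. Their matrix is $(d+1)$-disjunct. The step we have not seen before is the averaging argument of Section~\ref{sub:correctness}. It shows that, for reading a single item, signatures that agree in fewer than half of their positions already rule out every false output, whatever $d$ and $u$ are.

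\section{Preliminaries}
\label{sec:pre}

\subsection{Notations}

We write $\log$ for the logarithm to base $2$ and $\ln$ for the logarithm to base $\e$, and we set $0^0 = 1$. All implied constants are absolute. Note that $u + w = d+1$. We use Stirling's bounds in the following form, valid for every integer $s \geq 0$:
\begin{equation}
\label{eqn:stirling}
\sqrt{s}\,(s/\e)^s \leq s! \leq \e\sqrt{s+1}\,(s/\e)^s.
\end{equation}

\subsection{Reed--Solomon signatures}

Let $k = \lceil \log n \rceil$. By Bertrand's postulate there is a prime $q$ with $2k \leq q \leq 4k$. The \emph{signature} of an item $x \in [n]$ is the polynomial $f_x$ over $\F_q$, of degree less than $k$, whose coefficients are the $k$ binary digits of $x-1$. A nonzero polynomial of degree less than $k$ has fewer than $k$ roots. Hence
\begin{equation}
\label{eqn:distance}
|\{a \in \F_q : f_x(a) = f_y(a)\}| < q/2 \qquad \text{whenever } x \neq y.
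\end{equation}
For $a, b \in \F_q$, let $C_{a,b} = \{x \in [n] : f_x(a) = b\}$.

\section{Non-adaptive design}
\label{sec:design}

This section proves Theorem~\ref{thm:main} and deduces Theorem~\ref{thm:bcv} from it.

\subsection{Pair selectors}

\begin{definition}
A pair $(A,B)$ of disjoint subsets of $[n]$ \emph{isolates} an item $p$ of $P$ if $|A \cap P| = u-1$ and $B \cap P = \{p\}$. A list of pairs of disjoint sets is an \emph{$(n,d,u)$-pair selector} if, for every $P \subseteq [n]$ of size $d$, each item of $P$ is isolated by some pair in the list.
\end{definition}

\begin{lemma}
\label{lem:selector}
For $1 \leq u \leq d < n$, there exists an $(n,d,u)$-pair selector with $m = \big\lceil 2\e^3 \sqrt{duw}\, \ln\binom{n}{d} \big\rceil$ pairs.
\end{lemma}

\begin{proof}
Draw $m$ pairs independently. To draw $(A,B)$, place each item independently in $A$ with probability $(u-1)/d$, in $B$ with probability $1/d$, and in neither with probability $(w-1)/d$. Fix $P$ and $p \in P$. By~\eqref{eqn:stirling}, one pair isolates $p$ with probability
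\[
\rho = \frac{1}{d} \cdot \frac{d!}{d^d} \cdot \frac{(u-1)^{u-1}}{(u-1)!} \cdot \frac{(w-1)^{w-1}}{(w-1)!}
\geq \frac{1}{d} \cdot \frac{\sqrt{d}}{\e^{d}} \cdot \frac{\e^{u-2}}{\sqrt{u}} \cdot \frac{\e^{w-2}}{\sqrt{w}}
= \frac{1}{\e^3 \sqrt{duw}}.
\]
By a union bound over $P$ and $p$, the list fails to be a pair selector with probability at most $d\binom{n}{d} \e^{-\rho m} \leq d/\binom{n}{d} \leq d/n < 1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Main idea}

Split $B$ into two parts and test each part together with $A$. If the first test is positive and the second is negative, the first part holds a strict majority of the defective items of $B$. This is true however many defective items lie in $A$. So a signature read from such tests agrees, at every position, with most of the defective items of $B$, and by~\eqref{eqn:distance} it must belong to one of them. The decoder therefore never needs to know which pairs are isolating.

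\subsubsection{Encoding}

Fix a pair selector as in Lemma~\ref{lem:selector}. For each of its pairs $(A,B)$ and each point $(a,b) \in \F_q^2$, test the two pools
\begin{equation}
\label{eqn:pools}
A \cup (B \cap C_{a,b}) \qquad \text{and} \qquad A \cup (B \setminus C_{a,b}).
\end{equation}

\subsubsection{Decoding}

Process each pair separately. \emph{Mark} the point $(a,b)$ if the first pool in~\eqref{eqn:pools} is positive and the second is negative. If the set of marked points is the graph $\{(a, f_x(a)) : a \in \F_q\}$ for some item $x$, \emph{report} $x$. Return the set of all reported items.

\subsubsection{Correctness}
\label{sub:correctness}

Every defective item $p$ is reported. Indeed, take a pair that isolates $p$. For this pair, a pool in~\eqref{eqn:pools} is positive exactly when it contains $p$. So $(a,b)$ is marked exactly when $f_p(a) = b$.

Conversely, suppose that some pair $(A,B)$ reports $x$, and let $D = B \cap P$. For every $a \in \F_q$ the point $(a, f_x(a))$ is marked, so its first pool contains more defective items than its second. The set $A$ contributes equally to both, and hence $|D \cap C_{a,f_x(a)}| > |D|/2$. Summing over $a$ gives
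\[
\sum_{p \in D} |\{a \in \F_q : f_p(a) = f_x(a)\}| \;=\; \sum_{a \in \F_q} |D \cap C_{a,f_x(a)}| \;>\; |D| \cdot \frac{q}{2}.
\]
Thus there is some $p \in D$ such that $f_p$ and $f_x$ agree at more than $q/2$ points. By~\eqref{eqn:distance}, $x = p$, so $x$ is defective.

\subsubsection{Complexity}

There are $t = 2q^2 m$ tests, and $q = O(\log n)$. This gives~\eqref{eqn:main}. The second bound in the theorem follows from $\binom{n}{d} \leq (\e n/d)^d$ and $uw \leq d \min\{u,w\}$.

For each pair, the decoder reads $2q^2$ outcomes and checks that every $a$ has exactly one marked point $(a,b)$. If so, it finds the polynomial of degree less than $q$ through these points by Newton interpolation, in $O(q^2)$ time. This polynomial is a signature exactly when it has degree less than $k$ and its coefficients are the binary digits of a number less than $n$. In that case the digits give $x$. Keeping the reported items in a binary trie removes repetitions in $O(k)$ time per report. The total time is $O(q^2 m) = O(t)$, which proves Theorem~\ref{thm:main}. \hfill $\square$

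\subsubsection{Example}

Plain binary labels could not replace the signatures. Let $n = 8$, $d = 3$, $u = 2$, and $P = \{4,6,7\}$, and consider a pair with $P \subseteq B$. The labels $x-1$ of the defective items are $011$, $101$, and $110$. Splitting $B$ by binary digits would give the majority $1$ in each position, and the non-defective item with label $111$ would be reported. In our design $q = 7$, and the three signatures are $Z+1$, $Z^2+1$, and $Z^2+Z$. At $a = 2$ they take the distinct values $3$, $5$, and $6$. No point $(2,b)$ is marked, so this pair reports nothing.

\subsection{Proof of Theorem~\ref{thm:bcv}}
\label{sub:deduction}

Since $\mu^* \geq 1$, it is enough to show that the bound~\eqref{eqn:main} is $O(\tau)$. We have $d = u+w-1 \leq uw$, so $\sqrt{duw} \leq uw$. Also,
\begin{equation}
\label{eqn:mu}
\log n \leq h\,\mu(n,h) \qquad \text{for } 1 \leq h \leq n,
\end{equation}
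because $h (\log_h n)^2 \geq h \log_h n \geq \log n$ when $h \geq 2$.

Suppose that $n \geq 2d$. Then $\log\binom{n}{d} = O(d\log(n/d))$. Applying~\eqref{eqn:mu} with $h = u$ and with $h = w$, and using $w \leq 2v$, we get
\begin{equation}
\label{eqn:compare}
t = O\Big( uw \cdot d\log\frac{n}{d} \cdot u\,\mu(n,u) \cdot w\,\mu(n,w) \Big) = O(\tau).
\end{equation}

This covers the range $d \ll n$ considered in~\cite{bcv}. If $d < n < 2d$, then $\log\binom{n}{d} \leq (n-d)\log n \leq d \log(n/d) \log n$, because $z \leq \log(1+z)$ for $0 \leq z \leq 1$. This costs one more factor $\log n$. However, $h = \max\{u,w\}$ now exceeds $n/4$, and $\mu(n,h) \geq 1$. So $\log^2 n = O(h\,\mu(n,h))$, and~\eqref{eqn:compare} still holds. \hfill $\square$

\section{Conclusion}

For noiseless TGT without gap and with exactly $d$ defective items, a random list of pairs and short Reed--Solomon signatures give a non-adaptive design that is decoded in time linear in its number of tests. This proves the main theorem of~\cite{bcv}, with its misprint corrected, without disjunct matrices and without the factor $\mu^*$. The only non-explicit part of the design is the pair selector. It would be interesting to construct one explicitly with the size given by Lemma~\ref{lem:selector}.

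\appendices

\section{The factor $u^2$ in Theorem~\ref{thm:bcv} cannot be omitted}

This appendix justifies the correction made in Section~\ref{sub:contributions}. It is not used in the proofs above. Let $d \geq 3$, $u = d-1$, and $n = d^2$. Then $v = \mu^* = 1$, $\mu(n,w) = 2\log d$, and $\mu(n,u) = O(1)$, so $\tau\mu^*/u^2 = O(d \log^2 d)$. The following proposition rules out so few tests. Lower bounds of this kind are known~\cite{cheraghchi,demarco}, and we include a direct proof for these parameters.

\begin{proposition}
For $d \geq 3$, every non-adaptive design for $(d^2, d, d-1)$-TGT has more than $d^2/64$ tests.
\end{proposition}

\begin{proof}
A pool has fewer than $d-1$ defective items exactly when its complement has at least two. After complementing all pools, we may therefore assume that the threshold is $2$. Suppose that there are $t \leq d^2/64$ pools.

We build a set $Q$, starting from $Q = \emptyset$. Call a pool \emph{open} if it contains at most one item of $Q$. While some item outside $Q$ lies in at least $d/8$ open pools, add it to $Q$. Each pool is counted in at most two of these steps, so the process stops with $|Q| \leq 16t/d \leq d/4$.

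At most $3t$ items lie in pools of size at most three, and $d^2 - 3t - d/4 \geq 2$. So there are distinct items $x, y \notin Q$ that lie in no such pool. Fewer than $d/4$ open pools contain $x$ or $y$. From each of them, put into $Q$ two items other than $x$ and $y$. Now $|Q| < d/4 + d/2 < d$, and we can enlarge $Q$ to exactly $d-1$ items while still avoiding $x$ and $y$.

Every pool that contains $x$ or $y$ contains at least two items of $Q$. Hence the distinct defective sets $Q \cup \{x\}$ and $Q \cup \{y\}$ give the same outcomes, a contradiction.
\end{proof}

\end{document}
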